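# Exact Learning of Partially Observable Deterministic Action Models in Bounded Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We give algorithms that maintain the exact set of deterministic action models and world states consistent with a partially observed execution, in space that does not depend on the length of the execution. Amir and Chang (2008) obtained such bounds for STRIPS actions. With $n$ fluents, an action set $\mathcal A$, and every fluent observed once in every $k$ steps, their formulas have size $O(n|\mathcal A|^k)$. The size rises to $O(n|\mathcal A|^{mk})$ when actions with $m$ known precondition literals may fail.

We show that the restriction to STRIPS and the exponential dependence on $k$ both disappear when each fluent is observed with probability at least $1/k$ per step. For *every* class of deterministic models it suffices to store $O(\sigma k^2d^2)$ steps. Here $d$ is the number of bits that name a model and a state, and $\sigma$ is the star number, which measures the storage needed under full observability. The general algorithm uses a SAT solver. For STRIPS we need no solver, take $O(n)$ time per step, and keep a formula of expected size $O(n|\mathcal A|k^2)$. Under the original observation assumption we lower the exponent $mk$ to $k$. Lower bounds that apply to all representations match these three results up to logarithmic factors.

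## 1. Introduction

An agent in an unfamiliar domain sees only part of the state and does not know what its actions do. Each kind of ignorance feeds the other. An observation made now may decide what happened many steps ago, and that in turn may decide the effect of an action. An agent that wants to draw every valid conclusion therefore seems unable to forget anything.

Amir and Chang (2008) call this task *Simultaneous Learning and Filtering* (SLAF). Their main results bound its memory for unconditional STRIPS actions, provided that every fluent is observed at least once in every $k$ steps. If actions always succeed, the size is $O(n|\mathcal A|^k)$ (their Theorems 5.4–5.5 and Corollary 5.6). If actions may fail and have known preconditions of at most $m$ literals, the size is $O(n|\mathcal A|^{mk})$, and exactness needs further conditions (their Theorems 5.7–5.8 and Corollary 5.9).

Their experiments use a different observation model, in which ten random fluents are revealed at each step. The typical gap between observations of a fluent is then $n/10$, so bounds exponential in the gap say little. They raise the possibility of a polynomial guarantee for this model, but do not prove one.

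The main contribution of this paper is such a guarantee, in a form that applies to arbitrary deterministic actions. We prove that random partial observation costs only polynomially more memory than full observation (Theorem 3.5 and Corollary 5.2). The result covers conditional effects, unknown preconditions, and failures that go unreported. The actions may be chosen adaptively by an adversary.

The reason is that a wrong hypothesis risks refutation whenever its state differs from the true one. Every surviving hypothesis therefore follows the true execution at all but a few times. A combinatorial argument then shows that the survivors, taken together, disagree at only a few times. The rest of the execution is effectively fully observed, and can be compressed accordingly.

For STRIPS we obtain sharper bounds with faster algorithms. The table summarizes the results. *Regular* observations are those of Amir and Chang's theorems, and in those rows $k$ and $m$ are fixed.

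| Actions | Observations | Amir and Chang | This paper | Lower bound (bits) |
|---|---|---|---|---|
| STRIPS, no failures | regular | $O(n\lvert\mathcal A\rvert^k)$ | same bound | $\Omega(n\lvert\mathcal A\rvert^k)$ |
| STRIPS, failures, known preconditions | regular | $O(n\lvert\mathcal A\rvert^{mk})$ | $O(n\lvert\mathcal A\rvert^k)$ | $\Omega(n\lvert\mathcal A\rvert^k)$ |
| Either of the above | random | none proved | $O(n\lvert\mathcal A\rvert k^2)$ | $\Omega(n\lvert\mathcal A\rvert k^2)$ |
| Any deterministic class | random | none | $O(\sigma k^2d^2)$ steps | $\Omega(\sigma k^2d^2)$ for some classes |

All our algorithms are exact on every execution. Probability enters only the bounds on size. The two observation models are incomparable, and the first row shows that a polynomial dependence on $k$ is impossible in the regular one.

Section 2 defines the problem, Section 3 treats general deterministic models, and Section 4 treats STRIPS. Section 5 gives the lower bounds, Section 6 gives two extensions, and Section 7 discusses earlier work. Proofs are in Appendix A.

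## 2. SLAF and Observation Models

Let $\mathcal P$ be a set of $n\ge1$ fluents, $\mathcal S=\{0,1\}^{\mathcal P}$ the set of states, and $\mathcal A$ a finite set of actions. A *model* is a partial function $R:\mathcal S\times\mathcal A\to\mathcal S$. The learner knows a class $\mathcal H$ of at least two models that contains the true model $R^*$. We write
$$d=n+\lceil\log_2|\mathcal H|\rceil .$$

An execution starts in an unknown state $s_0^*$ and continues with $s_t^*=R^*(s_{t-1}^*,a_t)$. It may be finite or infinite. The learner receives $o_0,a_1,o_1,a_2,\dots$, where the observation $o_t$ gives the values of some fluents in $s^*_t$.

**Definition 2.1 (SLAF)** *A* candidate *is a pair $\langle s_0,R\rangle\in\mathcal S\times\mathcal H$. Its* run *is given by $s_\tau=R(s_{\tau-1},a_\tau)$. It is* consistent at time $t$ *if $s_\tau$ is defined and satisfies $o_\tau$ for every $\tau\le t$. The* transition belief state *$\rho_t$ is the set of pairs $\langle s_t,R\rangle$ given by these candidates.*

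A learner is *exact* if the bit string in its memory determines $\rho_t$ at every time $t$.

**Definition 2.2** *Observations are* $k$-regular *if each fluent is observed at one or more of any $k$ consecutive times. They are* $k$-random *if, for every $t$ and $f$, the observation $o_t$ includes $f$ with probability at least $1/k$, conditioned on everything that precedes $o_t$.*

The conditioning includes $a_t$, $s_t^*$, and any random choices used so far to select actions. Observations of different fluents need not be independent. Revealing ten uniformly chosen fluents is $k$-random for $k=n/10$.

We also need a measure of the memory required under full observability. A model $R$ *satisfies* the triple $\langle s,a,s'\rangle\in\mathcal S\times\mathcal A\times\mathcal S$ if $R(s,a)=s'$, and *violates* it otherwise. The next definition adapts one of Hanneke and Yang (2015).

**Definition 2.3** *A set $Q$ of triples is a* star *if some model in $\mathcal H$ satisfies all of $Q$ and, for each $q\in Q$, some model in $\mathcal H$ violates $q$ and satisfies $Q\setminus\{q\}$. The* star number *$\sigma$ is the largest size of a star.*

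Thus $\sigma$ is the largest number of fully observed transitions none of which follows from the others. Since $|\mathcal H|\ge2$, we have $\sigma\geq1$.

## 3. Learning Arbitrary Deterministic Models

This section presents the general algorithm and then bounds its memory.

### 3.1 Representing the Belief State

A *store* consists of a list of triples $\langle u,a,v\rangle$ and a *current node*. A node ($u$, $v$, or the current one) is either a state or a variable $x_\tau$. The variable stands for the state at time $\tau$ and carries the label $o_\tau$. A triple without variables is *ground*.

A *solution* is a model in $\mathcal H$, together with states for the variables, that satisfies all labels and triples. The store *represents* the set of pairs $\langle$value of the current node, model$\rangle$ given by its solutions. Initially there are no triples and the current node is $x_0$. Figure 1 gives the update, which does not need to know $k$ or $\sigma$.

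> **PROCEDURE Store-SLAF**$(a_t,o_t)$
>
> 1. Let $u$ be the current node. Create $x_t$ with label $o_t$, add $\langle u,a_t,x_t\rangle$, and make $x_t$ current.
> 2. Replace each variable that has the same value in all solutions by that value.
> 3. Examine the ground triples one at a time. Delete a triple if it is satisfied by every model in $\mathcal H$ that satisfies the other remaining ground triples.

*Figure 1: SLAF for an arbitrary class of deterministic models.*

**Example 3.1** *A lamp is off, buttons $b_1$ and $b_2$ are pressed, and the lamp is then seen to be on. The store holds $\langle \text{off},b_1,x_1\rangle$ and $\langle x_1,b_2,\text{on}\rangle$. Much later, $b_1$ is seen to light the lamp. Step 2 now replaces $x_1$ by "on", and Step 3 deletes one of the two copies of $\langle\text{off},b_1,\text{on}\rangle$.* □

### 3.2 Bounding the Store

A candidate *deviates* at time $\tau$ if $s_\tau$ is defined and differs from $s_\tau^*$. Let $\Lambda$ be the supremum, over all $t$ and all candidates consistent at $t$, of the number of deviations at times $0,\dots,t$.

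**Lemma 3.2** *Under $k$-random observations, $\Pr[\Lambda>k(d+x)]\le e^{-x}$ for every $x\ge0$.*

PROOF See Appendix A.1. □

This lemma alone does not bound the store, because exponentially many survivors might deviate at different times. To exclude that we use Lemma 3.3 of Brakensiek and Guruswami (2025), restated here for triples.

**Lemma 3.3** *Suppose that one model in $\mathcal H$ satisfies the triples $q_1,\dots,q_t$. For $R\in\mathcal H$ let $E(R)=\{\tau: R\text{ violates }q_\tau\}$. For every integer $B\ge0$, the union of the sets $E(R)$ of size at most $B$ has at most $\sigma B$ elements.*

PROOF See Appendix A.2. □

Call a time $\tau\le t$ *open at $t$* if some candidate consistent at $t$ deviates at $\tau$.

**Lemma 3.4** *For every $t$, at most $\Lambda(2\sigma\Lambda+1)$ times are open at $t$.*

PROOF See Appendix A.3. □

We can now state the main result.

**Theorem 3.5** *For every class $\mathcal H$, Store-SLAF has these properties.*

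1. *After step $t$ the store represents $\rho_t$ exactly, whichever fluents were observed.*
2. *Under $k$-random observations, with probability at least $1-\delta$, the store holds at most*
$$7\sigma k^2\,(d+\ln(1/\delta))^2$$
*triples after every step of the execution. Its expected maximum size is $O(\sigma k^2d^2)$ triples, each taking $O(n+\log|\mathcal A|)$ bits.*
3. *Suppose that models are named by bit strings, and that circuits of size $c$ recognize valid names and compute $R(s,a)$. Then an update takes time polynomial in $c$ and the size of the store, given a SAT oracle.*

PROOF See Appendix A.4. □

Under the assumption of part 3, the store translates into a polynomial-size CNF formula with auxiliary variables. A SAT solver can then answer queries about $\rho_t$.

The theorem applies well beyond STRIPS. Suppose that each action has an unknown precondition of at most $m$ literals, and silently leaves the state unchanged when that precondition is false. Suppose that otherwise the new value of each fluent is an unknown function of at most $r\ge1$ unknown fluents.

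**Corollary 3.6** *For this class, $\sigma$ and $\log_2|\mathcal H|$ are at most $n|\mathcal A|(n+1)^{m+r}$. Hence, for fixed $m$ and $r$, exact SLAF under $k$-random observations takes expected space polynomial in $n$, $|\mathcal A|$ and $k$.*

PROOF See Appendix A.5. □

## 4. Learning STRIPS Models Without a Solver

We use the vocabulary of Amir and Chang. The propositions $a^f$, $a^{\neg f}$ and $a^{f\circ}$ say that $a$ makes $f$ true, makes it false, or keeps it. Exactly one of the three holds. The proposition $a^{[l]}$ says that the literal $l$ is in the precondition of $a$. At most one of $a^{[f]}$ and $a^{[\neg f]}$ holds.

We consider three settings. The first two are those of Amir and Chang.

- **(S)** All actions succeed. Preconditions are unknown and may have any size.
- **(K)** Actions may fail. Preconditions are known and may have any size.
- **(U)** Actions may fail. Preconditions are unknown and have at most $m$ literals, for a fixed $m$.

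An action fails when its precondition is false, and then the state is unchanged. In this section failures are reported, and a consistent candidate must reproduce the reports.

The restrictions above serve as background axioms. A formula *represents* $\rho_t$ if it defines $\rho_t$ under these axioms once its auxiliary variables are existentially quantified. Its size is its number of symbols, and time is counted in word operations.

### 4.1 Random Observations

The algorithm keeps a symbol $v_f$ for the current value of each fluent $f$. This symbol is a constant (0 or 1) or an auxiliary variable. Initially it is the value given by $o_0$, or a fresh variable if there is none. The algorithm also keeps a list $\Gamma$ of constraints and a table $K[a,f,u]$ with $u\in\{0,1\}$. Both start empty. Define
$$\mathrm{Step}(a,f,u,v)=(a^{[f]}\Rightarrow u)\wedge(a^{[\neg f]}\Rightarrow\neg u)\wedge\big(v\Leftrightarrow(a^f\vee(a^{f\circ}\wedge u))\big),$$
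$$\mathrm{Fail}(a)=\bigvee_{f\in\mathcal P}\big((a^{[f]}\wedge\neg v_f)\vee(a^{[\neg f]}\wedge v_f)\big).$$
Figure 2 gives the update. The output is $\varphi_t=\bigwedge\Gamma\wedge\bigwedge_f(f\Leftrightarrow v_f)$.

> **PROCEDURE Table-SLAF**$(a,o)$
>
> 1. If $a$ succeeded, do the following for each fluent $f$, with $u=v_f$.
>    - (a) If $o$ includes $f$, let $v$ be its observed value. Otherwise, if $u$ is a constant and $K[a,f,u]$ is filled, let $v=K[a,f,u]$. Otherwise let $v$ be a fresh variable.
>    - (b) Add $\mathrm{Step}(a,f,u,v)$ to $\Gamma$, unless $u$ is a constant and $K[a,f,u]$ is filled.
>    - (c) If $u$ and $v$ are constants, set $K[a,f,u]\leftarrow v$. In all cases set $v_f\leftarrow v$.
> 2. If $a$ failed, do the following.
>    - (a) For each $f$ observed with value $v$ for which $v_f$ is a variable, add $v_f\Leftrightarrow v$ to $\Gamma$ and set $v_f\leftarrow v$.
>    - (b) In setting (K), substitute the known precondition and the constants into $\mathrm{Fail}(a)$. Add the resulting clause unless it is TRUE.
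>    - (c) In setting (U), add $\mathrm{Fail}(a)$ if some $v_f$ is a variable. Otherwise, for each set $\gamma$ of at most $m$ literals true in the state $(v_f)_f$, add $\bigvee_{l\notin\gamma}a^{[l]}$ unless it is already present.

*Figure 2: SLAF for STRIPS actions.*

**Theorem 4.1** *The formula $\varphi_t$ represents $\rho_t$ exactly in all three settings. Under $k$-random observations the following bounds hold.*

1. *In (S) and (K), each step takes time $O(n)$, and $\mathbb E[\sup_t|\varphi_t|]=O(n|\mathcal A|k^2)$.*
2. *In (U), each step takes time $O(n^{m+1})$, and $\mathbb E[\sup_t|\varphi_t|]=O(n^2|\mathcal A|k^2+n^{m+1}|\mathcal A|)$.*

PROOF See Appendix A.6. □

With ten random fluents per step, part 1 gives expected size $O(n^3|\mathcal A|)$. This is a polynomial guarantee for the observation model of Amir and Chang's experiments.

Those experiments extract a model by calling a SAT solver. In setting (S) the solver is unnecessary, whichever fluents were observed.

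**Theorem 4.2** *In setting (S), let $\gamma$ be a conjunction of literals over fluents and action propositions. In time $O(|\varphi_t|+|\gamma|+n|\mathcal A|)$ one can find a state and a model that satisfy $\varphi_t\wedge\gamma$, or determine that none exist. In particular, clause entailment takes linear time.*

PROOF See Appendix A.7. □

### 4.2 Regular Observations

A failure involves up to $m$ fluents, and each of them depends on up to $k$ recent actions. Counting these actions separately for each fluent gives the exponent $mk$. They are the same actions for all the fluents, however, and this yields a better bound.

**Theorem 4.3** *In setting (K), suppose that preconditions have at most $m$ literals and observations are $k$-regular. Then a formula that represents $\rho_t$ exactly can be maintained in time $O(kn)$ per step, with size*
$$O\big(k\,(n+m(3k)^m)\,(|\mathcal A|+1)^k\big).$$
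*For fixed $k$ and $m$ the size is $O(n|\mathcal A|^k)$, even in CNF.*

PROOF See Appendix A.8. □

## 5. Limits of Compact Representation

The bounds in this section concern the expected number of bits in memory at the end of a suitable random execution. They hold for every exact learner, regardless of its representation and running time.

We first show that dependence on $\sigma$ is necessary. A class has *setting actions* if, for each literal, some action makes that literal true and changes nothing else in every model. Adding such actions to a class does not change $\sigma$.

**Theorem 5.1** *If $\mathcal H$ has setting actions, every exact learner needs at least $\sigma/12-1/2$ bits. This holds for any $k$-random observations, including full observation.*

PROOF See Appendix A.9. □

**Corollary 5.2** *Consider a family of classes with setting actions, in which $\log|\mathcal A|$ is polynomial in $n$. The following are equivalent, with space bounds independent of the execution length.*

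1. *The star number is polynomial in $n$.*
2. *Under full observation, $\rho_t$ can be maintained in memory polynomial in $n$.*
3. *For every $k$, under $k$-random observations, $\rho_t$ can be maintained in expected memory polynomial in $n$ and $k$.*

PROOF See Appendix A.9. □

The product $\sigma k^2d^2$ in Theorem 3.5 is also necessary.

**Theorem 5.3** *Let $k\ge2$, $b\ge8$ and $N$ be integers with $bk\le N\le2^b$. There are a class with $n=2$, $|\mathcal A|\le3N^2$, $\sigma\le2N$ and $d\le4b+4$, and a $k$-random observation process, for which every exact learner needs $\Omega(Nk^2b^2)$ bits.*

PROOF See Appendix A.10. □

On this class Store-SLAF uses $O(Nk^2b^2\log N)$ bits in expectation. Finally, we match the STRIPS bounds.

**Theorem 5.4** *The following hold in each of the settings (S), (K) and (U).*

1. *Let $k\ge12$ be an integer and $|\mathcal A|\ge4n+k^2$. If each fluent is observed independently with probability $1/k$ at each time, every exact learner needs $\Omega(n|\mathcal A|k^2)$ bits.*
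2. *Let $|\mathcal A|\ge n+k$. Under $k$-regular observations, every exact learner needs $\Omega\big(n\binom{|\mathcal A|-n}{k}\big)$ bits in the worst case.*

PROOF See Appendix A.11. □

For fixed $k$ and $|\mathcal A|\ge2n$, part 2 gives $\Omega(n|\mathcal A|^k)$. When $k$ is about $(|\mathcal A|-n)/2$ it gives an exponential bound, although the class in the proof has polynomial $\sigma$ and $d$. Theorem 3.5 therefore fails if "random" is replaced by "regular".

## 6. Extending the Results

**General observations.** The proof of Lemma 3.2 needs only that each state other than $s_t^*$ falsifies $o_t$ with conditional probability at least $1/k$. The bound on the number of triples therefore holds when observations are arbitrary true sentences with this property. For example, revealing the parity of a uniformly random set of fluents gives $k=2$.

**Action schemas.** In settings (S) and (K), suppose that actions instantiate schemas with distinct arguments and mention only atoms over those arguments. Let $D$ be the number of pairs of a schema and an atom over its parameters. Index the table and the action propositions by these pairs, and handle the fluents outside an action's scope as in Step 2(a). A step then uses each table entry at most once. The count in Appendix A.6, summed over all fluents, gives at most $2Dk$ expected trials and expected size $O(nk+Dk^2)$. The number of ground actions does not appear.

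## 7. Comparison with Related Work

The closest results are those of Amir and Chang (2008), which include the bounded-size CNF algorithm of Shahaf, Chang, and Amir (2006). We use their semantics, their STRIPS vocabulary, and their one-step effect axioms. Circuit representations (Shahaf et al., 2006; Shahaf & Amir, 2006) handle more general actions and need no oracle for updates, but they grow with the execution. Theorem 3.5 removes this growth at the price of SAT calls. We know of no earlier length-independent bound of this generality.

Aineto and Scala (2024) maintain all consistent STRIPS models online, including the information in failures, under full observability. Le, Juba, and Stern (2024) learn safe models from partial observations. Their analysis limits how often a fluent is concealed, following Michael (2010), and our $k$-random condition is of the same kind. They bound the sample size needed for a safe model, whereas we bound the memory needed for the entire consistent set.

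Lamanna et al. (2025) deduce preconditions and effects offline from partial traces by logical rules. Theorem 4.2 is in that spirit, and its algorithm is a form of Horn propagation (Dowling & Gallier, 1984). Gösgens, Jansen, and Geffner (2025, 2026) recover lifted models when predicates or action arguments are hidden, and give conditions for learning an equivalent domain. Permanently hidden predicates are outside both of our observation models.

Several tools come from learning theory and constraint satisfaction. The star number (Hanneke & Yang, 2015) is closely related to non-redundancy (Bessiere, Carbonnel, & Katsirelos, 2020). Lemma 3.3 and its proof are those of Brakensiek and Guruswami (2025), and Hanneke and Yang's bound on the disagreement coefficient is closely related. Lemma 3.2 is an Occam-style union bound (Blumer et al., 1987), and the lower bounds rest on a standard use of Fano's inequality. The new step in the upper bound is Lemma 3.4, which connects these tools to runs with hidden states.

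## 8. Conclusions

Under random observations, exact SLAF needs only polynomially more memory than under full observation, for every class of deterministic models with setting actions. We determined the worst-case overhead up to a logarithmic factor. We also found the optimal size, again up to logarithmic factors, for both of Amir and Chang's STRIPS settings under random observations, and under regular observations with fixed $k$ and $m$.

Our general algorithm relies on a SAT oracle. Whether bounded-size exact updates for conditional effects are possible in polynomial time without one remains open.

## Appendix A. Proofs

### A.1 Proof of Lemma 3.2: Survivors Rarely Deviate

Fix a candidate. Let $\tau_j$ be the time of its $j$-th deviation. Let $G_j$ be the event that $\tau_j$ exists and the candidate is consistent at $\tau_j$, and let $G_0$ be the sure event.

The event $G_{j-1}\cap\{\tau_j=t\}$ is determined before $o_t$ is drawn. So is the first fluent on which $s_t$ and $s_t^*$ differ. On this event, $G_j$ requires $o_t$ to omit that fluent. Summing over $t$ gives $\Pr[G_j]\le(1-1/k)\Pr[G_{j-1}]$, and hence $\Pr[G_j]\le e^{-j/k}$.

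There are at most $2^d$ candidates. Taking $j=\lfloor k(d+x)\rfloor+1$ gives $\Pr[\Lambda>k(d+x)]\le2^de^{-d-x}\le e^{-x}$. □

### A.2 Proof of Lemma 3.3: Small Error Sets Have a Small Union

Let $\mathcal E$ be the family of sets $E(R)$ of size at most $B$, and let $W_0=\emptyset$. Given $W_i$, choose an inclusion-minimal set $V$, disjoint from $W_i$, that meets every nonempty set $E\setminus W_i$ with $E\in\mathcal E$. Put $W_{i+1}=W_i\cup V$.

By minimality, each $\tau\in V$ has a model $R$ with $E(R)\cap V=\{\tau\}$. The triples $q_\tau$ with $\tau\in V$ are therefore distinct and form a star, so $|V|\le\sigma$. Each round covers a new element of every member of $\mathcal E$ that is not yet fully covered. Thus $W_B$ contains all members of $\mathcal E$, and $|W_B|\le\sigma B$. □

### A.3 Proof of Lemma 3.4: Few Times Are Open

We may assume that $\Lambda$ is finite. Let $q_\tau=\langle s^*_{\tau-1},a_\tau,s^*_\tau\rangle$ for $1\le\tau\le t$. The true model satisfies these triples. Define $E(R)$ as in Lemma 3.3.

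Let $\langle s_0,R\rangle$ be consistent at $t$. If it deviates at neither $\tau-1$ nor $\tau$, then $R$ satisfies $q_\tau$. Hence $|E(R)|\le2\Lambda$. By Lemma 3.3, one set $W$ of at most $2\sigma\Lambda$ times contains $E(R)$ for all consistent candidates.

Now let $\tau$ be open, and take a consistent candidate $\langle s_0,R\rangle$ that deviates at $\tau$. Let $\tau'$ be the first time in its maximal block of consecutive deviations containing $\tau$. Then $0\le\tau-\tau'<\Lambda$. If $\tau'>0$, we have $s_{\tau'-1}=s^*_{\tau'-1}$ and $s_{\tau'}\ne s^*_{\tau'}$, so $\tau'\in E(R)\subseteq W$.

Every open time therefore lies in an interval of $\Lambda$ times that starts in $W\cup\{0\}$. □

### A.4 Proof of Theorem 3.5: Store-SLAF Is Exact and Compact

*Exactness.* We show by induction that the solutions are exactly those obtained from consistent candidates by putting $x_\tau=s_\tau$, and that the current node then has value $s_t$.

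This holds initially. Step 1 extends a solution precisely when $R(s_{t-1},a_t)$ is defined and satisfies $o_t$. Step 2 substitutes values shared by all solutions. Step 3 deletes only implied constraints. Each step therefore preserves the claim.

*Size.* After Step 2, each remaining variable $x_\tau$ takes at least two values. One of them differs from $s^*_\tau$, so $\tau$ is open. A variable occurs in at most two triples.

After Step 3, the ground triples form a star. Indeed, $R^*$ satisfies all of them. A triple that was not implied by the others when it was examined is still not implied after further deletions.

By Lemma 3.4, the number of triples is at most
$$\sigma+2\Lambda(2\sigma\Lambda+1)\le7\sigma\max(1,\Lambda)^2 .$$
Lemma 3.2 with $x=\ln(1/\delta)$ gives the stated bound for all times at once. Integrating the tail bound gives $\mathbb E[\Lambda^2]=O(k^2d^2)$.

List the non-ground triples in order of creation. The two occurrences of a variable are then adjacent, so time indices need not be stored. Each triple, with its labels, takes $O(n+\log|\mathcal A|)$ bits.

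*Time.* Step 2 asks, for each variable, whether two solutions disagree on it. Step 3 asks, for each ground triple, whether some model violates it and satisfies the others. Each question is a satisfiability problem with $O(1)$ copies of the circuits per triple. □

### A.5 Proof of Corollary 3.6: Conditional Effects

Work over $\mathbb F_2$. After action $a$, fluent $f$ has the value $f+\pi(g+f)$, where $\pi$ is the indicator of the precondition and $g$ is the effect function. This polynomial has degree at most $m+r$. A model is therefore specified by at most $D=n|\mathcal A|(n+1)^{m+r}$ coefficients, and $|\mathcal H|\le2^D$.

A triple imposes affine equations on the coefficients. Imposing the triples of a star one at a time gives a strictly decreasing chain of nonempty affine subspaces. Hence $\sigma\le D$. Now apply Theorem 3.5. The circuits in its part 3 have polynomial size here, so the updates also run in polynomial space. □

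### A.6 Proof of Theorem 4.1: Table-SLAF Is Exact and Compact

*Exactness.* Associate with a candidate the assignment that gives each auxiliary variable the value of its fluent at the time the variable was created. We claim that the assignments satisfying $\Gamma$ are exactly those of consistent candidates, and that under them $v_f$ is the current value of $f$. This holds at time 0.

Consider a successful step. An entry $K[a,f,u]=v$ is filled only together with the constraint $\mathrm{Step}(a,f,u,v)$. The true model satisfies that constraint, so an observation never contradicts the table. Thus $\Gamma$ contains $\mathrm{Step}(a,f,u,v)$ after Step 1 in every case.

This constraint enforces the part of the precondition that concerns $f$. If $v$ is fresh, it also defines $v$. If $v$ is observed, it enforces the observation. If $v$ came from the table, the constraint was already present, so every consistent candidate produces $v$. The claim is preserved.

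In a failed step, 2(a) enforces the observation. Constants are true values and need no new constraint. The formula $\mathrm{Fail}(a)$ says that the precondition is false. In setting (U), a precondition of at most $m$ literals is false in a state exactly when it is contained in no set $\gamma$ of at most $m$ literals true in that state. This is what the clauses in 2(c) say.

*Size.* Call $(f,t)$ *blind* if $v_f$ is a variable after step $t$, and let $B_f$ be the number of such $t$. Call step $t$ a *trial* for $f$ if $a_t$ succeeds, $v_f$ is a constant $u$ before the step, and $K[a_t,f,u]$ is empty.

Whether step $t$ is a trial is determined before $o_t$ is drawn. A trial at which $f$ is observed fills one of the $2|\mathcal A|$ entries for $f$. Summing over $t$, the expected number of trials is at most $2|\mathcal A|k$.

Each maximal interval of blind times begins at time 0 or at a trial. If $(f,t-1)$ is blind and step $t$ takes place, then with conditional probability at least $1/k$ the fluent is observed and the interval ends. There are at least $B_f-1$ such steps. Summing again gives
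$$\mathbb E[B_f]\le1+k(1+2|\mathcal A|k).$$

At most $2n|\mathcal A|$ Step constraints have constant $u$ and $v$. Charge every other Step constraint, every constraint from 2(a), and every literal from 2(b) to the blind pair $(f,t-1)$ or $(f,t)$ whose variable it uses. Each pair is charged $O(1)$. This gives the size bound in part 1. If constraints are listed in order of creation, an auxiliary variable can be named by its fluent and an old/new flag. A symbol then takes $O(\log(2n|\mathcal A|))$ bits.

In setting (U), each copy of $\mathrm{Fail}(a)$ has size $O(n)$ and is charged to a blind pair at the same time. There are at most $|\mathcal A|(2n+1)^m$ other clauses from 2(c), each with at most $2n$ literals. This gives the size bound in part 2.

The time bounds follow from Figure 2, using a table of the pairs $(a,\gamma)$ already handled. □

### A.7 Proof of Theorem 4.2: Queries in Linear Time

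Reject at once if $\gamma$ contains complementary literals. Constraints for different fluents share no variables, so fix a fluent $f$.

*Reduction to segments.* Precondition propositions occur only negatively in $\Gamma$ and in the axioms. We may therefore make true exactly those that $\gamma$ asserts, and reject if this violates an axiom. Each true $a^{[f]}$ or $a^{[\neg f]}$ fixes the input $u$ of every $\mathrm{Step}(a,f,u,v)$. A literal of $\gamma$ on $f$ fixes $v_f$. Substitute these values, and reject if they clash.

What remains are equations $v\Leftrightarrow(a^f\vee(a^{f\circ}\wedge u))$. Each auxiliary variable is an output at most once and an input at most once. The equations therefore chain into *segments* $(u;b_1,\dots,b_j;v)$ whose interior values are otherwise unconstrained. A segment says that the last $b_i$ that does not keep $f$ writes the value $v$, and that $u=v$ if there is no such $b_i$.

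Drop a segment that ends in a variable, since it can always be satisfied. If a remaining segment starts with the initial variable, we may set that variable to $v$.

The literals $a^f$, $\neg a^f$, $a^{\neg f}$ and $\neg a^{\neg f}$ of $\gamma$ are equivalent to the segments $(0;a;1)$, $(0;a;0)$, $(1;a;0)$ and $(1;a;1)$, respectively. The literal $a^{f\circ}$ is equivalent to the pair $(0;a;0)$ and $(1;a;1)$. Add these segments. Only the literals $\neg a^{f\circ}$ remain to be handled.

*Propagation.* Start with $C(a)=\{0,1\}$ for each action. For a segment that ends in $v$, find its last action $b$ with $C(b)\ne\emptyset$, if there is one, and delete $1-v$ from $C(b)$. Repeat until nothing changes.

In every solution, an action $a$ that writes a value writes one in $C(a)$. This holds by induction on deletions: the actions after $b$ in the segment must keep $f$, so $b$ cannot write $1-v$.

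Reject if some segment has $u\ne v$ and all its sets $C(b_i)$ are empty. Also reject if $\gamma$ contains $\neg a^{f\circ}$ and $C(a)=\emptyset$. Both rejections are correct by the preceding paragraph.

Otherwise let each $a$ write any value in $C(a)$, or keep $f$ if $C(a)$ is empty. The last writer $b$ of each segment has $C(b)=\{v\}$, so this is a solution. Together with the substituted values, and an arbitrary initial value if that is still free, it determines the current value of $f$.

For linear time, let each segment point to its last action with nonempty $C$, and let each action list the segments that point to it. When a set becomes empty, move those pointers left. Each position of each segment is passed at most once. □

### A.8 Proof of Theorem 4.3: Failures Under Regular Observations

For each fluent $f$, let $u_f$ be its last observed value and $w_f$ the list of successful actions since that observation. If $f$ has not been observed, let $u_f$ be an auxiliary variable for its initial value, and start $w_f$ at time 0. Regularity gives $|w_f|\le k-1$. Every $w_f$ is thus a suffix of one list $w$, consisting of the last $k-1$ successful actions, or all of them if there are fewer.

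Define $\mathrm{val}_f(u,\varepsilon)=u$ for the empty list $\varepsilon$, and
$$\mathrm{val}_f(u,zb)=b^f\vee(b^{f\circ}\wedge\mathrm{val}_f(u,z)).$$
In every consistent candidate, $f$ currently has the value $\mathrm{val}_f(u_f,w_f)$. On receiving $a$, its report, and $o$, add the following constraints, omitting any already stored.

1. Add the precondition of $a$ with each $f$ replaced by $\mathrm{val}_f(u_f,w_f)$. Negate it if $a$ failed.
2. For each $f$ observed with value $v$, add $\mathrm{val}_f(u_f,w'_f)\Leftrightarrow v$. Here $w_f'=w_fa$ after a success and $w_f'=w_f$ after a failure.

A previously consistent candidate stays consistent exactly when it satisfies these constraints. Update $u_f$ and $w_f$. The stored constraints, together with $f\Leftrightarrow\mathrm{val}_f(u_f,w_f)$ for all $f$, then represent $\rho_t$.

A constraint of the first kind is determined by $a$, the report, $w$, and the pairs $(u_f,|w_f|)$ for at most $m$ fluents. There are at most $2(|\mathcal A|+1)^k(3k)^m$ of them, each of size $O(mk)$. There are at most $6n(|\mathcal A|+1)^k$ of the second kind, each of size $O(k)$.

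One step generates $O(kn)$ symbols, and a trie detects repetitions. For fixed $k$ and $m$, each constraint has a CNF of constant size. □

### A.9 Proofs of Theorem 5.1 and Corollary 5.2: The Star Number Is Necessary

All our lower bounds use the following lemma.

**Lemma A.1** *Let a finite execution depend on independent uniform bits $X_1,\dots,X_J$, and let $\rho$ be its final belief state. If each $X_i$ can be guessed from $\rho$ with probability at least $3/4$, then every exact learner ends with at least $J/12-1/2$ bits in expectation.*

PROOF Fano's inequality gives $I(X_i;\rho)\ge1-H_2(1/4)>1/6$, where $H_2$ is the binary entropy. Since the bits are independent, $H(\rho)\ge\sum_iI(X_i;\rho)\ge J/6$. The memory string $M$ determines $\rho$ and has a prefix-free encoding of length $2|M|+1$. Hence $H(\rho)\le2\,\mathbb E|M|+1$. □

*Theorem 5.1.* Take a star $\{\langle u_i,b_i,v_i\rangle\}_{i\le\sigma}$. Let the true model satisfy all its triples, and let $R_i$ violate only the $i$-th. For each $i$ with $X_i=1$, repeat the following $\lceil2k\rceil$ times: reach $u_i$ by setting all $n$ fluents, then execute $b_i$.

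If $X_i=0$, the candidate $\langle s_0^*,R_i\rangle$ follows the true run, so $R_i$ occurs in $\rho$. If $X_i=1$, then $R_i(u_i,b_i)$ is undefined or differs from $v_i$ on a fixed fluent. In that case $R_i$ occurs in $\rho$ with probability at most $(1-1/k)^{2k}\le e^{-2}$. Guess $X_i=0$ exactly when $R_i$ occurs in $\rho$, and apply Lemma A.1. □

*Corollary 5.2.* Statement 3 implies 2 by taking $k=1$, and 2 implies 1 by Theorem 5.1.

For the remaining implication, fix $R\in\mathcal H$. Among the triples that $R$ satisfies, take a minimal subset that implies all the others over $\mathcal H$. This subset is a star. It determines $R$, because the models satisfying it are exactly the extensions of $R$ in $\mathcal H$, and $R$ is the least of them. Hence $|\mathcal H|\le(4^n|\mathcal A|+1)^\sigma$, so $d$ is polynomial whenever $\sigma$ is. Theorem 3.5 now shows that 1 implies 3. □

### A.10 Proof of Theorem 5.3: The General Bound Is Tight

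Let $L=\lfloor bk/16\rfloor\ge bk/32$, and write $[L]=\{1,\dots,L\}$. The fluents are $g_0$ and $g_1$. At each time, independently, we observe only $g_0$ with probability $1/k$, only $g_1$ with probability $1/k$, and nothing otherwise.

*Strings that avoid observation.* The choices at $2L$ fixed times form a pattern $\omega\in\{0,1,*\}^{2L}$, where $*$ means no observation. Say that $\theta\in\{0,1\}^{2L}$ *avoids* $\omega$ if $\theta_x\ne\omega_x$ for all $x$.

The expected number of entries other than $*$ is $4L/k\le b/4$. With probability at least $3/4$ there are at most $b$ of them. A uniform string avoids such a pattern with probability at least $2^{-b}$. So one of $2^{b+1}$ independent uniform strings avoids it with probability at least $1-e^{-2}$.

By averaging, there is a fixed set $\Theta$ of at most $2^{b+1}$ strings that contains a string avoiding $\omega$ with probability at least $\frac34(1-e^{-2})>\frac12$.

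*The class.* The four states are *rest* (both fluents false), *sink* (both true), and $e_0,e_1$, where only $g_y$ is true in $e_y$. There is a model $R_{i,j,p,\theta}$ for each $0\le i\le N$, $j,p\in[L]$ and $\theta\in\Theta$. In this model every action fixes *sink*, and the other transitions are as follows.

- The action $\mathrm{start}(i',j')$, for $i'\in[N]$ and $j'\in[L]$, leads to $e_{\theta_{j'}}$ if $i'=i$, and to *rest* otherwise.
- The action $\mathrm{go}(j',p',c)$, for $j',p'\in[L]$ and $c\in\{0,1\}$, fixes *rest*. From $e_0$ or $e_1$ it leads to *rest* if $j'\ne j$, to *sink* if $(j',p',c)=(j,p,1)$, and to $e_{\theta_{L+p'}}$ otherwise.

Thus $|\mathcal A|=NL+2L^2\le3N^2$ and $|\mathcal H|\le(N+1)L^22^{b+1}\le2^{4b+2}$.

Every satisfiable triple is equivalent to a conjunction of literals over the $N+4L$ tests "$i=i'$", "$j=j'$", "$p=p'$" and "$\theta_x=1$". In a star, the model that violates only the triple $q$ violates some literal of $q$. That literal occurs in no other triple of the star. Neither does its negation, since one model satisfies the whole star. Distinct triples therefore give distinct tests, and $\sigma\le N+4L\le2N$.

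*The execution.* The true model has $i=0$ and starts at *rest*, so it stays there. Draw $NL^2$ bits $X_{ijp}$. For each $(i,j)\in[N]\times[L]$, in a fixed order, execute the round
$$\mathrm{start}(i,j),\ \mathrm{go}(j,1,X_{ij1}),\ \dots,\ \mathrm{go}(j,L,X_{ijL}).$$
Guess $X_{ijp}=0$ exactly when $\rho$ contains a pair $\langle s,R_{i,j,p,\theta}\rangle$ with $s\ne$ *sink*.

If $X_{ijp}=1$, every run of such a model is in *sink* by the end of round $(i,j)$. The guess is then correct.

If $X_{ijp}=0$, consider the run of $R_{i,j,p,\theta}$ from *rest*. It deviates at exactly $2L$ times, which do not depend on $\theta$. It is in $e_{\theta_{j'}}$ after $\mathrm{start}(i,j')$, for each $j'\in[L]$. It is in $e_{\theta_{L+p'}}$ after the $p'$-th go action of round $(i,j)$, for each $p'\in[L]$. This run never enters *sink*, and it is consistent exactly when $\theta$ avoids the pattern at those times. The guess is therefore correct with probability at least $1/2$.

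Overall the guess is correct with probability at least $3/4$. Lemma A.1 gives $\Omega(NL^2)=\Omega(Nk^2b^2)$ bits. □

### A.11 Proof of Theorem 5.4: The STRIPS Bounds Are Tight

All the models below have empty preconditions, so the arguments apply in all three settings. The fluents are $f_1,\dots,f_n$.

*Part 1.* Let $r=\lfloor k/12\rfloor\ge k/24$ and $M=|\mathcal A|-2n-2r^2-1\ge|\mathcal A|/2$. The true model has these actions:

- $\mathrm{init}_i$ makes $f_i$ true and all other fluents false, for $i\in[n]$;
- $\mathrm{fill}_i$ keeps $f_i$ and makes all other fluents true, for $i\in[n]$;
- $\mathrm{wait}$, $x_q$ for $q\in[M]$, and $y_{j,p,c}$ for $j,p\in[r]$ and $c\in\{0,1\}$ change nothing.

Draw $nMr^2$ bits $X_{iqjp}$. For each $(i,q,j)$ execute the round
$$\mathrm{init}_i,\ x_q,\ \mathrm{fill}_i,\ y_{j,1,X_{iqj1}},\ \dots,\ y_{j,r,X_{iqjr}},$$
followed by $2k$ waits.

Let $R_{iqjp}$ differ from the true model in two ways. The action $x_q$ makes $f_i$ false. The action $y_{j,p,1}$, and every $y_{j',p',c}$ with $j'\ne j$, makes $f_i$ true. Each round begins by setting the whole state, so we can examine the deviations of this model one round at a time.

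- In a round $(i',q',j')$ with $i'\ne i$, the fluent $f_i$ is already false at $x_{q'}$ and already true at the $y$ actions. There is no deviation.
- In a round $(i,q',j')$ with $q'\ne q$, the fluent $f_i$ stays true. There is no deviation.
- In a round $(i,q,j')$ with $j'\ne j$, there are two deviations, after $x_q$ and after $\mathrm{fill}_i$.
- In the round $(i,q,j)$ there are $p+1$ deviations if $X_{iqjp}=1$, and more than $2k$ otherwise.

Only $f_i$ is wrong at these times. If $X_{iqjp}=1$, the candidate $\langle s_0^*,R_{iqjp}\rangle$ has at most $3r\le k/4$ deviations, so it survives with probability at least $3/4$. If $X_{iqjp}=0$, the model occurs in $\rho$ with probability at most $e^{-2}$. Guess 1 exactly when it occurs. Lemma A.1 gives $\Omega(nMr^2)=\Omega(n|\mathcal A|k^2)$ bits.

*Part 2.* Now let $\mathrm{init}_i$ make $f_i$ false and all other fluents true. Let each of the other $|\mathcal A|-n$ actions make all fluents true. Draw a bit $X_{iY}$ for every $i\in[n]$ and every set $Y$ of $k$ of these other actions.

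For each pair with $X_{iY}=1$, execute $\mathrm{init}_i$ and then the actions of $Y$. Observe the whole state at time 0, after each init action, and at the end of each round. Observe nothing at other times. This schedule is $k$-regular.

Let $R_{iY}$ differ from the true model only in that the actions of $Y$ keep $f_i$. The round $(i,Y)$ refutes it. No other round $(i',Y')$ does: if $i'\ne i$ then $f_i$ stays true, and if $Y'\ne Y$ then an action of $Y'\setminus Y$ makes $f_i$ true. Thus $\rho$ determines all $n\binom{|\mathcal A|-n}{k}$ bits, and Lemma A.1 applies. □
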